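# A short convergence proof for a trust region method with backtracking for discrete-time optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao's trust region algorithm with backtracking for unconstrained discrete-time optimal control (DTOC) problems is considered. We give a short, self-contained proof of its convergence theorem, for a twice continuously differentiable objective with a compact level set. The proof uses one identity for the quadratic model and Taylor's theorem. It needs no Cauchy decrease estimate, no uniform descent estimate, and no lower bound on the step length or the radius. If the iterates converge to a point with positive definite Hessian, the method eventually takes Newton steps. The rate is then superlinear, and it is quadratic if the Hessian is Lipschitz at the limit. The original statement omits such a condition, and an example shows that the quadratic rate can fail without it.

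**Key words.** discrete-time optimal control, trust region method, backtracking, hard case, second order conditions.

## 1 Introduction

Many multistage decision problems, from reservoir operation to inventory control, take the form

$$
\text{(P)}\qquad
\begin{array}{l}
\min\ \sum_{i=1}^{N-1}L_i(y_i,x_i)+L_N(y_N)\\
y_{i+1}=T_i(y_i,x_i),\quad i=1,\dots,N-1,\qquad y_1=\bar y_1,
\end{array}
$$

with twice continuously differentiable $L_i$ and $T_i$. The controls $x_i$ determine the states $y_i$, so (P) amounts to minimizing a function $f(x)$ over $R^n$. Only $f$ enters our analysis.

Pantoja [8] computes the Newton step for $f$ in $O(N)$ operations, and Coleman and Liao [1] place this computation in a trust region method. Liao [4] extends the approach to the hard case and combines it with the backtracking strategy of Nocedal and Yuan [7]. The result is Algorithm II of [4], whose convergence is the subject of Theorem 3.1 there.

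The proof in [4] has two stages. Write $g^k$, $H_k$, $\Delta_k$ and $d^k$ for the gradient, Hessian, radius and trial step. The first stage bounds both the model decrease and $-(g^k)^Td^k$ from below by a multiple of

$$
\|g^k\|\min\{\Delta_k,\ \|g^k\|/\|H_k\|\}.
$$

One bound is quoted from Moré [5], and the other needs eigenvalue estimates for the different kinds of step. The second stage is the convergence theory of [7]. We know of no other proof for this algorithm. The recent general analysis of radius updates by Rieussec and Bastin [9, 10] also starts from a decrease bound of this Cauchy type, and adds lower bounds on the radius.

The purpose of this paper is to replace both stages by one short argument. Its ingredients come from the theory of methods without line search. Identity (3) below, and the idea of showing that the multipliers tend to zero along a subsequence, are due to Moré and Sorensen [6]; see also Sorensen [11]. The division into two cases, according to whether the radius tends to zero, appears in Fletcher [3, Section 5.1]. These are the closest earlier arguments. Our observation is that, with these ingredients, the progress made by the line search never has to be estimated. If trial steps fail infinitely often, the failures themselves produce a second order stationary limit point. The same two cases also settle the local analysis.

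One assertion of [4, Theorem 3.1] needs a correction. The quadratic rate is stated there for any twice continuously differentiable $f$, and in that generality it is false (Example 3.2). Under the original hypotheses we prove the other three assertions, and we prove that at a positive definite limit the iteration becomes Newton's method. The quadratic rate follows when the Hessian is Lipschitz at the limit.

Section 2 gives the two facts we need about a single step. Section 3 states the algorithm and proves the theorem. Section 4 contains some remarks.

We end this section with notation. The norm is Euclidean, and $H\succeq\mu I$ means that $H-\mu I$ is positive semidefinite. At a point $x$ we put $g=\nabla f(x)$ and $H=\nabla^2f(x)$, and we call $x$ *second order stationary* if $g=0$ and $H\succeq0$. For a radius $\Delta>0$ the trust region subproblem is

$$
\text{(subP)}\qquad \min\ \phi(d):=g^Td+\tfrac12d^THd\quad\text{subject to}\quad\|d\|\le\Delta .
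$$

## 2 Approximate solutions of the trust region subproblem

Let $x$ be a point that is not second order stationary, and fix $\sigma_1,\sigma,\delta_2\in(0,1)$. The subproblem solver of [4] returns a step $d$ and a multiplier $\lambda\ge0$ for which $A:=H+\lambda I$ is positive definite. Put

$$
p=-A^{-1}g,\qquad z=d-p,\qquad E=p^TAp+\lambda\Delta^2 .
$$

On exit one of the following holds ([4, (4) and (5)]).

- **(S1)** Newton step: $z=0$, $\lambda=0$ and $\|d\|\le\Delta$.
- **(S2)** Boundary step: $z=0$ and $(1-\sigma_1)\Delta\le\|d\|\le(1+\sigma_1)\Delta$.
- **(S3)** Hard case step: $\|p\|<\Delta$, $\|d\|=\Delta$ and $z^TAz\le\sigma E$.

In case (S3) with $g\ne0$, the step must also satisfy ([4, (10)])

$$
\Delta\|Az\|\le\delta_2|g^Tp|. \tag{1}
$$

We call any such step *admissible*. How it is computed will not matter, and the further test (9) of [4] is not needed. Note that $E>0$, since $E=0$ would give $g=0$ and $H=A\succeq 0$.

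**Lemma 2.1** *Let $\kappa=\frac12\min\{(1-\sigma_1)^2,\,1-\sigma\}$. Every admissible step satisfies*

$$
-\phi(d)\ge\kappa E. \tag{2}
$$

**Proof.** Substituting $g=-Ap$ and $H=A-\lambda I$ in $\phi$ gives

$$
-2\phi(d)=p^TAp+\lambda\|d\|^2-z^TAz. \tag{3}
$$

The right side equals $E$ in case (S1), is at least $(1-\sigma_1)^2E$ in case (S2), and is at least $(1-\sigma)E$ in case (S3). □

The next lemma serves only to show that backtracking terminates.

**Lemma 2.2** *If $d$ is admissible, then $f(x+sd)<f(x)$ for all small $s>0$.*

**Proof.** If $g=0$, then $d^THd=2\phi(d)<0$ by (2). If $g\neq0$, then $g^Tp=-p^TAp<0$. Either $z=0$, or (1) gives $|g^Tz|=|p^TAz|\le\Delta\|Az\|<|g^Tp|$. Hence $g^Td<0$. In both cases Taylor's theorem gives the claim. □

*Remark on the tolerances.* The hard case test in [4] contains a second tolerance $\sigma_2$, which is then set to zero there. This leaves the test in (S3), and $\sigma<1$ is the condition under which [4, Theorem 2.1] applies to it. When $g\ne0$, the choice of these constants is in fact immaterial. Formula (8) of [4] makes $p^Tz\ge0$, so $\|z\|\le\Delta$, and (1) alone gives $z^TAz\le\delta_2E$.

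## 3 Convergence of the trust region algorithm

We restate Algorithm II of [4] with its branches indexed by the ratio $\rho_k$, whose denominator is positive by (2). The quantities of Section 2 now carry the iteration index $k$.

**Algorithm II**

**Initialization.** Choose $x^1$, $\Delta_1>0$ and $c_1,c_2\in(0,1)$.

**For** $k=1,2,\dots$, **until** $x^k$ is second order stationary, **do**

(i). Find an admissible step $d^k$ and put $\rho_k=\dfrac{f(x^k)-f(x^k+d^k)}{-\phi_k(d^k)}$.

(ii). If $\rho_k\ge c_1$, put $x^{k+1}=x^k+d^k$ and $\Delta_{k+1}=\Delta_k$.

(iii). If $0<\rho_k<c_1$, put $x^{k+1}=x^k+d^k$ and $\Delta_{k+1}=c_2\Delta_k$.

(iv). If $\rho_k\le0$, find $s_k\in(0,\frac12]$ with $f(x^k+s_kd^k)<f(x^k)$. Put $x^{k+1}=x^k+s_kd^k$ and $\Delta_{k+1}=s_k\|d^k\|$.

**End**

The binary search of [4], that is, repeated halving of the step, finds such an $s_k$ by Lemma 2.2. We allow any $s_k$ as in (iv), however small.

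**Theorem 3.1** *Suppose that $\Omega=\{x:f(x)\le f(x^1)\}$ is compact and that $f:R^n\to R$ is twice continuously differentiable on $\Omega$, that is, on an open set containing it. Let $\{x^k\}$ be an infinite sequence generated by Algorithm II. Then $\{x^k\}$ has a second order stationary limit point, and the following hold.*

1. *$\liminf_{k\to\infty}\|g^k\|=0$.*
2. *For convex $f$, $\lim_{k\to\infty}\|g^k\|=0$.*
3. *If $x^k\to x^*$, then $\nabla^2f(x^*)\succeq0$.*
4. *If $x^k\to x^*$ and $\nabla^2f(x^*)$ is positive definite, then $x^{k+1}=x^k-H_k^{-1}g^k$ for all large $k$, and the rate is superlinear. The rate is quadratic if, for some $L$ and all $x$ near $x^*$,*
$$
\|\nabla^2f(x)-\nabla^2f(x^*)\|\le L\|x-x^*\|. \tag{4}
$$

**Proof.** The values $f(x^k)$ decrease, so the iterates stay in $\Omega$ and $f(x^k)$ converges. Let $U=\{k:\rho_k<c_1\}$. For $k\notin U$ the radius is unchanged. For $k\in U$ it is multiplied by at most $\max\{c_2,(1+\sigma_1)/2\}<1$. There are two cases.

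*Case A: $U$ is finite.* For large $k$ the radius is constant, $x^{k+1}=x^k+d^k$, and by (2)

$$
c_1\kappa E_k\le f(x^k)-f(x^{k+1})\to0. \tag{5}
$$

*Case B: $U$ is infinite.* Then $\|d^k\|\le2\Delta_k\to0$. For $k\in U$, inequality (2), $\rho_k<c_1$ and Taylor's theorem give

$$
(1-c_1)\kappa E_k\le f(x^k+d^k)-f(x^k)-\phi_k(d^k)=o(\|d^k\|^2), \tag{6}
$$

because $\nabla^2f$ is uniformly continuous on a compact neighborhood of $\Omega$.

In both cases $E_k/\Delta_k^2\to0$ along a subsequence. By compactness we may assume that $x^k\to\bar x$ along it. Since $\Delta_k\le\Delta_1$, also $E_k\to0$ along it, and so

$$
\lambda_k\le E_k/\Delta_k^2\to0,\qquad
\|g^k\|^2=\|A_kp^k\|^2\le(\|H_k\|+\lambda_k)E_k\to0. \tag{7}
$$

Thus $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)=\lim A_k\succeq0$. This gives the required limit point, and with it assertions 1 and 3.

If $f$ is convex, then $\bar x$ minimizes $f$. Every limit point has the value $\lim f(x^k)=f(\bar x)$, so it too is a minimizer and has zero gradient. Assertion 2 follows by compactness.

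In the situation of assertion 4, there is $\mu>0$ with $A_k\succeq H_k\succeq\mu I$ for large $k$. Then $\mu\|p^k\|^2\le E_k$ and $\mu\|z^k\|^2\le E_k$, so

$$
\mu\|d^k\|^2\le4E_k .
$$

This is incompatible with (6), so Case A holds. By (5), $d^k\to0$ while the radius is eventually constant. This excludes (S2) and (S3), and hence $x^{k+1}=x^k-H_k^{-1}g^k$ for large $k$. Put $e^k=x^k-x^*$. Since $x^*=\bar x$ has zero gradient,

$$
e^{k+1}=H_k^{-1}\int_0^1\big[H_k-\nabla^2f(x^*+te^k)\big]e^k\,dt .
$$

The norm of the right side is $o(\|e^k\|)$, and under (4) it is at most $\frac{3L}{2\mu}\|e^k\|^2$. □

The rest of this section is not needed for the theorem. We first show that (4) cannot simply be omitted.

**Example 3.2** Let $f(t)=\frac12t^2+\frac25|t|^{5/2}$ on $R$. This is problem (P) with $N=2$, $L_1(y_1,x_1)=f(x_1)$ and $L_2=0$. Its level sets are compact, and $f''(t)=1+\frac32|t|^{1/2}$ is continuous and positive. From $t>0$, Newton's step leads to

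$$
t^+=\frac{t^{3/2}}{2+3\sqrt t}\in(0,t/3).
$$

Suppose that $0<t\le(1-\sigma_1)\Delta/2$. An admissible step has $\phi(d)<0$, which forces $|d|<2f'(t)/f''(t)<2t\le(1-\sigma_1)\Delta$. So it is the Newton step (S1). As $f''$ increases on $[0,\infty)$, we have $f(t^+)\le f(t)+\phi(d)$. Hence $\rho\ge1$, the step is accepted and the radius is kept.

Every run started at such a point therefore satisfies $t_k\to0$ and $t_{k+1}/t_k^{3/2}\to\frac12$. The order of convergence is exactly $3/2$, although $f''(0)=1$.

Convexity, on the other hand, can be removed from assertion 2. We use the classical summation argument that goes back to Thomas [12]; see also [2, Theorem 6.4.6].

**Proposition 3.3** *Under the hypotheses of Theorem 3.1, $g^k\to0$ whether or not $f$ is convex.*

**Proof.** In Case A, (7) holds along the whole sequence. In Case B we have $\Delta_k\to0$. Let $M$ bound $\|\nabla^2f\|$ on a neighborhood of $\Omega$. For large $k$,

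$$
\|g^{k+1}-g^k\|\le2M\Delta_k,\qquad \|g^k\|=\|A_kp^k\|\le2(M+\lambda_k)\Delta_k .
$$

The second inequality gives $E_k\ge\lambda_k\Delta_k^2\ge\frac12\|g^k\|\Delta_k-M\Delta_k^2$. In every branch of the algorithm $f(x^{k+1})\le f(x^k+d^k)$, so (2) and Taylor's theorem yield

$$
f(x^k)-f(x^{k+1})\ge\tfrac{\kappa}{2}\|g^k\|\Delta_k-O(\Delta_k^2).
$$

Fix $\varepsilon>0$ and put $C=8M/(\kappa\varepsilon)$. For large $k$ with $\|g^k\|>\varepsilon$, the right side is at least $\kappa\varepsilon\Delta_k/4$, and therefore

$$
\|g^{k+1}-g^k\|\le C\big(f(x^k)-f(x^{k+1})\big).
$$

Given a large $k$, let $l\ge k$ be the first index with $\|g^l\|\le\varepsilon$; it exists by assertion 1. Summing from $k$ to $l-1$ gives

$$
\|g^k\|\le\varepsilon+C\big(f(x^k)-\lim_j f(x^j)\big).
$$

Hence $\limsup\|g^k\|\le\varepsilon$ for every $\varepsilon>0$. □

## 4 Concluding remarks

We have derived Theorem 3.1 from the single quantity $E=p^TAp+\lambda\Delta^2$. It is small after many successes because $f$ is bounded below, and it is small at late failures because the model is accurate to second order. The line search enters only through the facts that it lowers $f$ and contracts the radius.

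The proof has a practical consequence for the DTOC solver. Test (9) of [4], which asks for a tight bracket on the multiplier, was imposed to obtain the uniform descent estimate. It can be deleted without affecting Theorem 3.1. Test (1) is used in the proof only to make backtracking terminate.

Finally, Theorem 3.1 remains true if branch (ii) may enlarge the radius, say $\Delta_k\le\Delta_{k+1}\le c\Delta_k$ with $c$ fixed. If infinitely many $k\notin U$ have $\Delta_k$ bounded away from zero, then (5) and (7) hold along them. Otherwise $\Delta_k\to0$, so $U$ is infinite and (6) and (7) hold along $U$. The limit point and assertions 1–3 follow as before. For assertion 4, $\phi_k(d^k)<0$ gives $\|d^k\|\le2\|g^k\|/\mu\to0$. An infinite $U$ would again lead to (6) and a contradiction. So the radius is bounded away from zero, and the steps are eventually accepted Newton steps. We make no such claim for Proposition 3.3.

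## References

[1] T. F. Coleman and A. Liao. An efficient trust region method for unconstrained discrete-time optimal control problems. *Computational Optimization and Applications*, 4:47–66, 1995.

[2] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods.* SIAM, Philadelphia, 2000.

[3] R. Fletcher. *Practical Methods of Optimization.* Second edition, John Wiley & Sons, 1987.

[4] A. Liao. Solving unconstrained discrete-time optimal control problems using trust region method. Technical report, Cornell Theory Center, Cornell University, 1995. https://hdl.handle.net/1813/5564.

[5] J. J. Moré. Recent developments in algorithms and software for trust region methods. In A. Bachem, M. Grötschel, and B. Korte, editors, *Mathematical Programming: The State of the Art*, pages 258–287. Springer-Verlag, 1983.

[6] J. J. Moré and D. C. Sorensen. Computing a trust region step. *SIAM J. Sci. Stat. Comput.*, 4:553–572, 1983.

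[7] J. Nocedal and Y. Yuan. Combining trust region and line search techniques. In Y. Yuan, editor, *Advances in Nonlinear Programming*, pages 153–175. Kluwer, 1998.

[8] J. F. A. De O. Pantoja. Differential dynamic programming and Newton's method. *Int. J. Control*, 47:1539–1553, 1988.

[9] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part I: first-order convergence and complexity. arXiv:2606.30202, 2026.

[10] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.

[11] D. C. Sorensen. Newton's method with a model trust region modification. *SIAM J. Numer. Anal.*, 19:409–426, 1982.

[12] S. W. Thomas. *Sequential Estimation Techniques for Quasi-Newton Algorithms.* PhD thesis, Cornell University, 1975.
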